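# The Two Sides of an $L_\infty$ Layer: Exact Laws for Signed Prediction Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The probability that a new observation misses an $L_\infty$ regression layer is known to have a universal Beta distribution. We ask on which side the miss occurs. Observations are independent with a common density, and the $q$ regressors are continuous and linearly independent on every set of positive measure. Let $s\le q+1$ be the largest number of points of support that one edge of the layer can carry. For $N\ge 2s$ observations, we prove that the out-of-sample error distribution, evaluated at the signed training residuals of ranks $s,\dots,N+1-s$, has exactly the joint law of uniform order statistics. At these ranks the training data certify the fitted model as a validation set of size $N$ would, and the range of ranks cannot be enlarged. For a Chebyshev system of odd dimension, the probabilities of missing above and below are jointly Dirichlet, whatever the density. Among injective $C^1$ regressors with an intercept on a connected open domain, no others have this property.

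**Keywords:** Prediction; $L_\infty$ regression; One-sided tolerance bounds; Chebyshev systems; Scenario approach.

## 1. INTRODUCTION

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent observations drawn from a probability $\mathbf{Pr}$ with a density on $X\times\mathbb R$, where $X\subseteq\mathbb R^p$ is open. Given regressors $f=[f_1\ \cdots\ f_q]^T$, let $\beta^*$ and $h^*$ be the solution and the value of

$$\min_{\beta\in\mathbb R^q}\ \max_{i=1,\dots,N}\ |y_i-f(x_i)^T\beta|. \tag{1}$$

The $L_\infty$ layer is the set $\{|y-f(x)^T\beta^*|\le h^*\}$. Garatti and Campi [2009] showed that, for $N\ge q+1$ and under Condition 1 below, the probability $\eta$ of its complement has the $\mathrm{Beta}(q+1,N-q)$ distribution. Thus $\eta$ is *pivotal*: its law does not depend on $\mathbf{Pr}$. See also Garatti, Campi and Carè [2019].

False predictions come in two kinds, often with very different costs. Write $\eta=\eta_++\eta_-$, where

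$$\eta_+=\mathbf{Pr}\{y-f(x)^T\beta^*>h^*\},\qquad \eta_-=\mathbf{Pr}\{y-f(x)^T\beta^*<-h^*\}.$$

How is $\eta$ divided between the two sides? More generally, order the signed residuals $y_i-f(x_i)^T\beta^*$ as $e_1\ge\dots\ge e_N$, with ties repeated, and put

$$\pi_\ell=\mathbf{Pr}\{y-f(x)^T\beta^*>e_\ell\}.$$

Had $\beta^*$ been fixed in advance, $\pi_1\le\dots\le\pi_N$ would be distributed as the order statistics of $N$ uniform variables (Wilks [1941]). How much of this law survives the fit?

### 1.1 Results of this paper

The answers depend on one integer $s$, determined by the regressors, with $(q+1)/2\le s\le q+1$. Under Condition 1, we prove the following.

1. For $N\ge2s$, Wilks' law holds exactly, and jointly, at the ranks $s,\dots,N+1-s$. It can fail at each of the other ranks (Theorems 1 and 2).
2. For $N\ge 2s$, both $\eta_+$ and $\eta_-$ are dominated by a $\mathrm{Beta}(s,N+1-s)$ variable. For every $f$, some density attains this bound up to an error exponentially small in $N$ (Corollary 1 and Theorem 2).
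3. The variable $\eta_+$ is pivotal if and only if $2s=q+1$, and then $(\eta_+,\eta_-,1-\eta)$ is Dirichlet. For injective $C^1$ regressors with an intercept on a connected domain, this happens exactly for Chebyshev systems of odd dimension (Theorems 3 and 4).
4. The number $q+1-s$ is a minimal number of cubature nodes. This gives $s$ in closed form for polynomials of any total degree in any number of variables (Proposition 1).

The closest earlier result is that of Carè, Garatti and Campi [2015]. Applied to (1), it gives the exact joint law of the risks of the *absolute* residuals from rank $q+1$ on. That result, like the general theory of Calafiore [2026], rests on the fact that a new observation changes the certified region precisely when it falls outside it. One-sided regions lack this property: a point below the layer respects the upper edge and yet moves it.

Carè, Campi and Garatti [2026] handle criteria without this property by merging them with the design criterion. Here that amounts to bounding $\eta_+$ by $\eta$, which charges all $q+1$ points of support to each side. Separate risks for several constraints are studied by Schildbach, Fagiano and Morari [2013], Garatti et al. [2026] and Calafiore [2026], with an independent sample for each constraint. The two edges of a layer share one sample.

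In conformal prediction, Wilks' law is obtained by holding data out (Vovk [2012]). Full conformal prediction reuses the training data, but has no comparable guarantee for general fitting algorithms (Bian and Barber [2023]).

Our proof builds on the support counting and moment argument of Campi and Garatti [2008] and Garatti and Campi [2009]. We add fictitious observations that constrain one edge only, and read the resulting counts as a differential identity in two variables.

## 2. MAIN RESULTS

### 2.1 The index $s$

The following condition is assumed throughout. Apart from continuity, it is the one used by Garatti and Campi [2009].

**Condition 1.** The map $f:X\to\mathbb R^q$ is continuous and, for each $\beta\ne0$, the set $\{x:f(x)^T\beta=0\}$ has Lebesgue measure zero. ∗

Put $d=q+1$. Call $(x_1,\dots,x_d)$ *generic* if any $q$ of the vectors $f(x_i)$ are linearly independent. The relation

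$$\sum_{i=1}^d\lambda_if(x_i)=0 \tag{2}$$

then has a nonzero solution, unique up to a factor, and none of its entries vanishes.

**Definition 1.** The index $s$ is the largest number of positive entries in a solution of (2), over all generic tuples. ∗

Since $-\lambda$ also solves (2), we have $d/2\le s\le d$. Lemma 1 below shows that almost surely exactly $d$ observations, the points of support, lie on the edges of the layer, and that their sides are the signs of a solution of (2). So each edge carries at most $s$ of them.

### 2.2 Probability distribution of the signed errors

Let $u_{(1)}\le\dots\le u_{(N)}$ be the order statistics of $N$ independent uniform variables on $[0,1]$. The variable $u_{(\ell)}$ is $\mathrm{Beta}(\ell,N+1-\ell)$, with distribution function

$$F_\ell(z)=\sum_{i=\ell}^N\binom Ni z^i(1-z)^{N-i}.$$

**Theorem 1.** Let $N\ge2s$. For every $\mathbf{Pr}$ with a density, $(\pi_s,\dots,\pi_{N+1-s})$ has the same law as $(u_{(s)},\dots,u_{(N+1-s)})$. ∗

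In particular, for $s\le \ell\le N+1-s$, the probability of falling above the curve $f(x)^T\beta^*+e_\ell$ is exactly $\mathrm{Beta}(\ell,N+1-\ell)$. This law contains no correction for the $q$ fitted coefficients. A user who does not know $s$ may replace it by $q+1$.

**Corollary 1.** Let $N\ge 2s$.

(a) $\mathbf{Pr}^N\{\eta_\pm\le z\}\ge F_s(z)$ for all $z\in[0,1]$.

(b) Let $G(t)=\mathbf{Pr}\{y-f(x)^T\beta^*\le t\}$, and let $G_N$ be the empirical distribution function of $e_1,\dots,e_N$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,

$$\sup_t|G_N(t)-G(t)|\le\sqrt{\frac{\ln(2/\alpha)}{2N}}+\frac{s-1}{N}.\qquad ∗$$

The index $s$ cannot be lowered in Theorem 1 or in Corollary 1(a), for any choice of regressors.

**Theorem 2.** There is a density, depending only on $f$, such that for all $N\ge 2s$:

(a) $|\mathbf{Pr}^N\{\eta_+\le z\}-F_s(z)|\le d(1-1/d)^N$ for all $z\in[0,1]$;

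(b) $\mathbf E[\pi_\ell]>\ell/(N+1)=\mathbf E[u_{(\ell)}]$ for all $1\le\ell<s$. ∗

The reflection $y\mapsto-y$ exchanges $\eta_+$ with $\eta_-$ and $\pi_\ell$ with $1-\pi_{N+1-\ell}$. So Theorem 2 also covers the lower edge and the ranks above $N+1-s$.

### 2.3 When is each side pivotal?

**Theorem 3.** Fix $N\ge q+1$.

(a) If $2s=q+1$, then $(\eta_+,\eta_-,1-\eta)$ is $\mathrm{Dirichlet}(s,s,N-q)$ for every density. In particular, $\eta_+/\eta$ is $\mathrm{Beta}(s,s)$ and is independent of $\eta$.

(b) If $2s>q+1$, then even the mean of $\eta_+$ depends on the density.

(c) If $2s=q+2$ and $N\ge2s$, then $F_s(z)\le\mathbf{Pr}^N\{\eta_\pm\le z\}\le F_{s-1}(z)$ for every density and all $z\in[0,1]$. ∗

Part (a) makes no symmetry assumption. However skewed or heteroscedastic the data are, the two kinds of false prediction have the same law.

To compute $s$, let $C$ be the convex cone of finite sums $\sum_iw_if(x_i)$ with $w_i>0$, including the empty sum. Let $r$ be the least number of terms in such a sum whose value is an interior point of $C$. In other words, $r$ is the least number of nodes of a positive cubature formula for some interior moment vector. Recall that $f$ is a *Chebyshev system* on an interval if $f^T\beta$ has at most $q-1$ zeros there for each $\beta\neq0$.

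**Proposition 1.**

(a) $s=q+1-r$.

(b) For a Chebyshev system on an interval, $s=\lceil(q+1)/2\rceil$.

(c) For the polynomials of total degree at most $k$ in $p$ variables,

$$s=\binom{p+k}{p}+1-\binom{p+\lfloor k/2\rfloor}{p}.\qquad ∗$$

Thus Chebyshev systems fall under Theorem 3(a) when $q$ is odd, and under Theorem 3(c) when $q$ is even, as for straight lines. The next theorem is a converse, reminiscent of the theorem of Mairhuber [1956] on Haar spaces.

**Theorem 4.** Suppose that $X$ is connected, $f$ is injective and $C^1$, and $f_1\equiv1$. Fix $N\ge q+1$. Then $\eta_+$ is pivotal if and only if $p=1$, $q$ is odd, and $f$ is a Chebyshev system on $X$. ∗

### 2.4 An example

Garatti and Campi [2009] fit $N=250$ points, first with polynomials of degree 6 and then with trigonometric polynomials of degree 3. Both models have $q=7$. Both are Chebyshev systems, the second after reducing $x$ modulo the period, so $s=4$. For either model and any density,

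$$(\eta_+,\eta_-,1-\eta)\sim\mathrm{Dirichlet}(4,4,243).$$

The probability that more than 5% of the mass lies above the layer is therefore $1-F_4(0.05)\approx0.0013$. The law of $\eta$ only bounds this probability by $1-F_8(0.05)\approx0.065$. Moreover, all the curves $f(x)^T\beta^*+e_\ell$, $4\le\ell\le247$, have exactly known one-sided reliability laws.

## 3. PROOF OF THE MAIN THEOREM

Every finite sample almost surely has the following properties.

- (G1) Any $q$ or fewer of the vectors $f(x_i)$ are linearly independent.
- (G2) No function $f^T\beta$ interpolates $d$ observations.
- (G3) No pair $(\beta,h)$ satisfies $|y_i-f(x_i)^T\beta|=h$ for $d+1$ observations.

Property (G1) holds because, by Condition 1, $f(x)$ lies in a given proper subspace with probability zero. Given the $x_i$, a failure of (G2) or (G3) confines the vector of the $y_i$ to finitely many proper subspaces, which again has probability zero. We work on the event where all three properties hold.

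Take a set $I$ of $d$ observations. Normalize the solution of (2) so that $\sum_{i\in I}|\lambda_i|=1$ and $h_I:=\sum_{i\in I}\lambda_iy_i>0$, which (G2) permits. Put $\sigma_i=\operatorname{sign}\lambda_i$. For all $\beta$,

$$\sum_{i\in I}|\lambda_i|\,\sigma_i\big(y_i-f(x_i)^T\beta\big)=h_I. \tag{3}$$

The equations $y_i-f(x_i)^T\beta=\sigma_ih_I$, $i\in I$, have exactly one solution $\beta_I$. Indeed, their matrix has rank $q$, and the vector $(y_i-\sigma_ih_I)_{i\in I}$ is orthogonal to $\lambda$. By (3), $(\beta_I,h_I)$ is the unique minimizer of $h$ subject to

$$\sigma_i\big(y_i-f(x_i)^T\beta\big)\le h,\qquad i\in I. \tag{4}$$

So $(\beta_I,h_I)$ defines the $L_\infty$ layer of $I$, and observation $i$ lies on its upper or lower edge according to $\sigma_i$.

Now consider a *mixed problem*. We minimize $h$, and each observation imposes the upper constraint $y_i-f(x_i)^T\beta\le h$, or the lower constraint $y_i-f(x_i)^T\beta\ge-h$, or both. At least $d$ observations impose both. Problem (1) is a special case. Call a set $I$ of $d$ observations a *basis* if the constraints (4) are among those imposed and $(\beta_I,h_I)$ satisfies the constraints of all the other observations.

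**Lemma 1.** A mixed problem has exactly one basis $I$, and $(\beta_I,h_I)$ is its unique solution. ∗

*Proof.* The problem is a feasible linear program with $h\ge0$, so it has a solution $(\beta,h)$. By (G2), $h>0$, so each observation has at most one active constraint. Call its sign $\sigma_i$.

Linear programming duality gives multipliers $\mu_i\ge0$ on the active constraints with $\sum\mu_i=1$ and $\sum\mu_i\sigma_if(x_i)=0$. At least $d$ multipliers are nonzero by (G1), and at most $d$ constraints are active by (G3). Hence the active set $I$ has $d$ elements. The vector $\lambda_i=\mu_i\sigma_i$ solves (2), and $\sum\lambda_iy_i=h>0$. Thus $(\beta,h)=(\beta_I,h_I)$ and $I$ is a basis.

If $I'$ is any basis, then $(\beta_{I'},h_{I'})$ is feasible and is the unique solution of the relaxation (4) for $I'$. It is therefore the unique solution of the mixed problem, and (G3) gives $I'=I$. ∗

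Let $K_N$ be the number of points of support on the upper edge for problem (1). Write $(J,U,V)$ for $(K_N,\eta_+,\eta_-)$ in the case $N=d$. Then $U+V\le1$ and

$$J\le s,\qquad d-J\le s. \tag{5}$$

The same inequalities hold for $K_N$. Put

$$L(u,v)=1-u-v,\qquad D_j=(-\partial_u)^j(-\partial_v)^{d-j}.$$

The law of $(J,U,V)$ depends on $\mathbf{Pr}$ in general, but it always obeys the following identity.

**Lemma 2.** For every polynomial $\Phi(u,v)$ divisible by $L^d$,

$$\mathbf E\big[(D_J\Phi)(U,V)\big]=d!\,\Phi(0,0).\qquad ∗$$

*Proof.* By linearity it suffices to treat $\Phi=L^d(1-u)^a(1-v)^b$, for which $\Phi(0,0)=1$. Draw $d+a+b$ independent observations. Let $d$ of them impose both constraints, $a$ of them only the upper one, and $b$ of them only the lower one. Assign to observation $i$ the factor $m_i=L$, $1-u$ or $1-v$, respectively, so that $\Phi=\prod_im_i$. For a fixed layer with mass $u$ above it and $v$ below it, $m_i(u,v)$ is the probability that observation $i$ satisfies its constraints.

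Let $\mathcal A_j$ be the set of pairs $(I_+,I_-)$ of disjoint index sets, of sizes $j$ and $d-j$, such that the members of $I_+$ impose an upper constraint and the members of $I_-$ impose a lower one. Fix such a pair and condition on the observations in $I=I_+\cup I_-$. By exchangeability of these $d$ observations, the probability that $I$ is a basis with upper points $I_+$ equals

$$\binom dj^{-1}\mathbf E\Big[\mathbf 1_{\{J=j\}}\prod_{i\notin I}m_i(U,V)\Big].$$

By Lemma 1, these probabilities sum to one over all $j$ and all pairs in $\mathcal A_j$.

Each $m_i$ is affine. Moreover, $-\partial_um_i$ equals one if $i$ imposes an upper constraint and zero otherwise, and $-\partial_vm_i$ does the same for lower constraints. The product rule therefore gives

$$D_j\Phi=j!\,(d-j)!\sum_{(I_+,I_-)\in\mathcal A_j}\ \prod_{i\notin I_+\cup I_-}m_i.$$

Hence the sum of the probabilities is $\mathbf E[(D_J\Phi)(U,V)]/d!$. ∗

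Next we express the law for $N$ observations through $(J,U,V)$.

**Lemma 3.** For $N\ge d$ and bounded measurable $\psi$,

$$\mathbf E\,\psi(K_N,\eta_+,\eta_-,\pi_1,\dots,\pi_N)=\frac{N!}{d!}\,\mathbf E\int\psi(J,U,V,t_1,\dots,t_N)\,\mathrm dt_{J+1}\cdots\mathrm dt_{N-d+J}. \tag{6}$$

The integral is over $U<t_{J+1}<\dots<t_{N-d+J}<1-V$, with $t_i=U$ for $i\le J$ and $t_i=1-V$ for $i>N-d+J$. In particular,

$$\mathbf E\,\psi(K_N,\eta_+,\eta_-)=\binom Nd\mathbf E\big[\psi(J,U,V)\,L(U,V)^{N-d}\big].\qquad ∗ \tag{7}$$

*Proof.* Each of the $\binom Nd$ possible bases contributes equally. Condition on the observations in one of them, $I$, and let $(J,U,V)$ refer to its layer. The function $H(t)=\mathbf{Pr}\{y-f(x)^T\beta_I>t\}$ is continuous. Its values at the residuals of the other $N-d$ observations are thus independent and uniform on $[0,1]$.

Up to a null event, $I$ is the basis exactly when all these values lie in $(U,1-V)$. In that case they are the $\pi_\ell$ of the interior observations, while the points of support give $U$ and $1-V$. Ordering the $N-d$ values contributes the factor $(N-d)!$. ∗

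For a polynomial $w(u,v)$, define the polynomials

$$Aw(u,v)=\int_u^{1-v}w(t,v)\,\mathrm dt,\qquad Bw(u,v)=\int_v^{1-u}w(u,t)\,\mathrm dt.$$

Both $-\partial_uA$ and $-\partial_vB$ are the identity. The operators $A$ and $B$ commute: on the triangle $u,v\ge0$, $u+v\le1$, both $ABw$ and $BAw$ integrate $w$ over $\{u'\ge u,\ v'\ge v,\ u'+v'\le1\}$. The substitution $t=u+\tau L$ shows that if $L^k$ divides $w$, then $L^{k+1}$ divides $Aw$, and the same holds for $B$. Consequently $L^{a+b}$ divides $A^aB^bw$, and

$$D_jA^aB^bw=A^{a-j}B^{b-d+j}w\qquad\text{if } a\ge j,\ b\ge d-j. \tag{8}$$

*Proof of Theorem 1.* Let $\varphi(t_s,\dots,t_{N+1-s})$ be a polynomial. For $0\le a,b\le s$ and $(u,v)$ in the triangle, set $t_{s-a}=u$ and $t_{N+1-s+b}=1-v$, and define

$$W_{a,b}(u,v)=\int_{u<t_{s-a+1}<\dots<t_{N-s+b}<1-v}\varphi(t_s,\dots,t_{N+1-s})\,\mathrm dt_{s-a+1}\cdots\mathrm dt_{N-s+b}.$$

If there are no integration variables, the integral means the integrand. Each $W_{a,b}$ is a polynomial. Integrating last over the first or the final variable gives $W_{a+1,b}=AW_{a,b}$ and $W_{a,b+1}=BW_{a,b}$. Thus $W_{a,b}=A^aB^bW_{0,0}$.

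Take $\Phi=W_{s,s}$. It is divisible by $L^d$ because $2s\ge d$. By (5), the integral in (6) for $\varphi$ is $W_{s-J,\,s-d+J}(U,V)$, and by (8) this equals $(D_J\Phi)(U,V)$. Lemma 2 now yields

$$\mathbf E\,\varphi(\pi_s,\dots,\pi_{N+1-s})=N!\,\Phi(0,0)=N!\int_{0<t_1<\dots<t_N<1}\varphi(t_s,\dots,t_{N+1-s})\,\mathrm dt.$$

The right side is $\mathbf E\,\varphi(u_{(s)},\dots,u_{(N+1-s)})$. A law on a compact cube is determined by its moments, so the two laws agree. □

## 4. PROOFS OF THE OTHER RESULTS

### 4.1 Proof of Corollary 1

Since $e_s\le h^*$, we have $\eta_+\le\pi_s$. Theorem 1 and reflection give (a).

For (b), put $\Delta_\ell=\max\{\pi_\ell-(\ell-1)/N,\ \ell/N-\pi_\ell\}$. Monotonicity of $G$ gives $\sup_t|G_N-G|\le\max_\ell\Delta_\ell$. Let $\Delta$ be the maximum of $\Delta_\ell$ over $s\le\ell\le N+1-s$.

By Theorem 1, $\Delta$ is stochastically dominated by the Kolmogorov statistic of $N$ uniform variables. That statistic exceeds $t$ with probability at most $2e^{-2Nt^2}$ (Massart [1990]). For $\ell<s$, the inequalities $0\le\pi_\ell\le\pi_s$ give $\Delta_\ell\le\Delta+(s-1)/N$. The ranks $\ell>N+1-s$ are symmetric. □

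### 4.2 Proofs of Theorems 2 and 3

Choose a generic tuple $\bar x_1,\dots,\bar x_d$ for which (2) has a solution $\lambda$ with $s$ positive entries, and put $\sigma_i=\operatorname{sign}\lambda_i$. Let $\mathcal B_i$ be the ball of radius $\delta$ centered at $(\bar x_i,\sigma_i)$.

**Lemma 4.** If $\delta$ is small enough, then every sample that satisfies (G1)–(G3), lies in $\bigcup_i\mathcal B_i$, and meets each ball has $K_N=s$. The choice of $\delta$ does not depend on $N$. ∗

*Proof.* The vectors $\sigma_if(\bar x_i)$ span $\mathbb R^q$ and have a strictly positive combination equal to zero. By compactness and continuity, there is $c>0$ such that, for small $\delta$,

$$\min_i\sigma_if(x_i)^T\beta\le-c\|\beta\|$$

for all $\beta$ and all choices of $(x_i,y_i)\in\mathcal B_i$.

Comparison with $\beta=0$ gives $h^*\le1+\delta$. An observation in $\mathcal B_i$ therefore satisfies $\sigma_if(x_i)^T\beta^*\ge-2\delta$, and so $\|\beta^*\|\le2\delta/c$. For small $\delta$, all residuals in $\mathcal B_i$ then have sign $\sigma_i$.

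For each $j$, choose $\gamma_j$ with $\sigma_if(\bar x_i)^T\gamma_j=1$ for all $i\ne j$. For small $\delta$, the function $\sigma_if(x)^T\gamma_j$ is positive on $\mathcal B_i$ whenever $i\ne j$. If $\mathcal B_j$ contained no point of support, multiplying the multiplier relation in Lemma 1 by $\gamma_j$ would give a contradiction. So each ball contains exactly one of the $d$ points of support, and $K_N=s$. ∗

Fix such a $\delta$, small enough that the balls are disjoint and lie in $X\times\mathbb R$. Let $\mathbf{Pr}_\theta$ be the mixture of the uniform laws on the balls with weights $\theta_1,\dots,\theta_d$.

*Proof of Theorem 2.* Use equal weights. All balls are met with probability at least $1-d(1-1/d)^N$. On this event $K_N=s$, so $\eta_+=\pi_s$. Theorem 1 gives (a).

By (6), given $(K_N,\eta_+,\eta_-)$, the interior values of $\pi$ divide $[\eta_+,1-\eta_-]$ into $N-q$ spacings, each with mean $(1-\eta)/(N-q)$. For $\ell<s$, the difference $\pi_s-\pi_\ell$ is the sum of $s-\max(\ell,K_N)$ of these spacings. Since $\mathbf E[1-\eta]=(N-q)/(N+1)$,

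$$\mathbf E[\pi_s-\pi_\ell]=\frac{\mathbf E\big[(1-\eta)(s-\max(\ell,K_N))\big]}{N-q}<\frac{s-\ell}{N+1}.$$

The inequality is strict because $\eta<1$ almost surely and $K_N=s$ with positive probability. As $\mathbf E[\pi_s]=s/(N+1)$, (b) follows. □

*Proof of Theorem 3.* (a) If $2s=d$, each edge carries exactly $s$ points of support. Then $\eta_+=\pi_s$ and $\eta_-=1-\pi_{N+1-s}$. Theorem 1 and the Dirichlet law of uniform spacings give the claim.

(b) Apply Lemma 2 to $\Phi=uL^N$. This gives

$$(N+1-d)\,\mathbf E\big[UL(U,V)^{N-d}\big]=\mathbf E\big[JL(U,V)^{N+1-d}\big].$$

By (7), this says that $\mathbf E[\eta_+]=\mathbf E[K_{N+1}]/(N+1)$.

Suppose that $\mathbf E[\eta_+]$ is the same for all densities. By reflection it equals $\mathbf E[\eta]/2$, so $\mathbf E[K_{N+1}]=d/2$ for all densities. Under $\mathbf{Pr}_\theta$,

$$\mathbf E[K_{N+1}]=\sum_{n_1+\dots+n_d=N+1}\frac{(N+1)!}{n_1!\cdots n_d!}\,\theta_1^{n_1}\cdots\theta_d^{n_d}\,\kappa(n),$$

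where $\kappa(n)$ is the mean of $K_{N+1}$ when $n_i$ observations are drawn from $\mathcal B_i$. The multinomial probabilities are linearly independent functions of $\theta$ and sum to one. Hence $\kappa(n)=d/2$ for all $n$. But Lemma 4 gives $\kappa(n)=s$ when all $n_i\ge1$, so $2s=d$.

(c) The left inequality is Corollary 1(a). For the right one, note that $d=2s-1$, $s\ge2$ and $J\in\{s-1,s\}$. Let $g$ be a polynomial that is nondecreasing on $[0,1]$. Put $n=N-d$, $w=g(u)L^n$ and $\Phi=A^{s-1}B^sw$. Then $D_{s-1}\Phi=w$ and, on the triangle,

$$D_s\Phi=-\partial_uBw=w-g'(u)\frac{L^{n+1}}{n+1}\le w.$$

By (7) and Lemma 2,

$$\mathbf E\,g(\eta_+)\ge\frac{N!}{n!}\Phi(0,0)=N!\iint_{\substack{u,v\ge0\\u+v\le1}}g(u)\frac{u^{s-2}\,v^{s-1}L^n}{(s-2)!\,(s-1)!\,n!}\,\mathrm du\,\mathrm dv=\mathbf E\,g(u_{(s-1)}).$$

Bernstein approximation extends this to all continuous nondecreasing $g$, which proves the stochastic ordering. Reflection gives the result for $\eta_-$. □

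### 4.3 Proof of Proposition 1

We use the supporting hyperplane theorem in the following form.

(S) A point $c\in C$ fails to be interior if and only if there is $\gamma\ne0$ with $f^T\gamma\ge0$ on $X$ and $c^T\gamma=0$.

(a) Take a solution of (2) with $s$ positive entries. The point

$$c=\sum_{\lambda_i<0}|\lambda_i|f(x_i)=\tfrac12\sum_i|\lambda_i|f(x_i)$$

is a strictly positive combination of a spanning set, so it is interior. Thus $r\le d-s$.

Conversely, let $c=\sum_{i\le r}w_if(x_i)$ be interior. It lies in the interior of a simplex with vertices in $C$. Write each vertex as a positive combination of vectors $f(x')$. Perturb all the points $x_i$ and $x'$ separately, keeping the weights fixed, so that (G1) holds for the whole list. By continuity, a small perturbation keeps $c$ inside the simplex. This yields a nonzero linear relation $\mu$ among the vectors with at most $r$ negative coefficients.

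If $\mu$ has more than $d$ nonzero coefficients, take a nonzero relation $\mu'$ supported on $d$ of them. Replace $\mu$ by $\mu-t\mu'$, where $t$ has the least modulus that cancels a coefficient. The new relation is nonzero, and no sign is reversed. Iterating, and using (G1), we reach a relation with exactly $d$ nonzero coefficients, at most $r$ of them negative. Hence $s\ge d-r$.

(b) This is the classical alternation property (Cheney [1999]). Let $x_1<\dots<x_d$ be generic and fix $i<d$. Choose a nonzero $g=f^T\beta$ that vanishes at the $q-1$ points other than $x_i$ and $x_{i+1}$. It has no further zeros, so $g(x_i)g(x_{i+1})>0$. By (2), $\lambda_ig(x_i)+\lambda_{i+1}g(x_{i+1})=0$. The signs of $\lambda$ therefore alternate, and $s=\lceil d/2\rceil$.

(c) Put $n=\lfloor k/2\rfloor$ and $M=\binom{p+n}p$. By (a), we must show that $r=M$. The lower bound is the standard one for cubature (Stroud [1971]), and the upper bound uses the symmetrization idea of Berens, Schmid and Xu [1995].

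Given fewer than $M$ nodes, some nonzero polynomial of degree at most $n$ vanishes at all of them. Its square, together with (S), shows that no positive combination on these nodes is interior. So $r\ge M$.

Let $\xi:[0,1]^p\to X$ be the vector of elementary symmetric polynomials, composed with an invertible affine map that places the image in $X$. Put $c=\int_{[0,1]^p}f(\xi(t))\,\mathrm dt$. The integrand has degree at most $k\le2n+1$ in each variable, so the product of $(n+1)$-point Gauss rules computes $c$ exactly, with positive weights. By symmetry, the nodes have at most $M$ distinct images under $\xi$. The image of $\xi$ has nonempty interior, so (S) shows that $c$ is interior to $C$. Thus $r\le M$. □

### 4.4 Proof of Theorem 4

Sufficiency follows from Proposition 1(b) and Theorem 3(a).

Suppose that $\eta_+$ is pivotal. By Theorem 3(b) and Proposition 1(a), $q=2s-1$ and $r=s$. Since $f$ is injective and $f_1\equiv1$, we have $q>1$, so $s\ge2$. The rest of the proof adapts the classical Terracini and trisecant arguments to $C^1$ maps. Let $T(x)$ be the span of $f(x)$ and its first partial derivatives.

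*Claim.* For every subspace $W\subseteq\mathbb R^q$, every nonempty open subset of $X$ contains a point $x$ with

$$\dim(W+T(x))\ge\min(q,\dim W+2). \tag{9}$$

If $W$ has codimension at most one, this follows from Condition 1. Otherwise, let $\bar f$ be the projection of $f$ on $W^\perp$. By Condition 1, the open set contains a ball on which $\bar f\ne0$. If (9) failed throughout this ball, all partial derivatives of $\bar f$ would be parallel to $\bar f$, and the direction of $\bar f$ would be constant. On the ball, $f$ would then take values in a subspace of dimension $\dim W+1<q$, contrary to Condition 1. This proves the claim.

*Step 1: $p=1$.* Suppose that $p\ge2$. By injectivity and the constant rank theorem, the Jacobian of $f$ has rank $p$ at some $x_1$. Since $f_1\equiv1$, we get $\dim T(x_1)=p+1\ge3$. Applying (9) another $s-2$ times gives points with $T(x_1)+\dots+T(x_{s-1})=\mathbb R^q$.

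A nonnegative function $f^T\gamma$ that vanishes at these points has zero gradient there, which forces $\gamma=0$. By (S), $\sum_{i<s}f(x_i)$ is interior. This contradicts $r=s$. So $X$ is an open interval.

*Step 2: simple zeros.* Suppose that $f$ is not a Chebyshev system, and let $g_0$ be a nonzero combination of the regressors with $q$ zeros. Choose $q+1$ points that interlace these zeros and at which $g_0\ne0$. This gives $2q$ intervals with disjoint interiors, each joining a zero to a nonzero value. On at least $q$ of them the nonzero value has the same sign. By Sard's theorem, there is a small regular value $c$ of $g_0$ with this sign. Then $g_0-c$ is a combination of the regressors with $q$ simple zeros.

By the implicit function theorem, for all $\beta$ in some open ball not containing $0$, the function $g=f^T\beta$ has $q$ distinct simple zeros $x_i(\beta)$. They are $C^1$ in $\beta$, with

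$$\mathrm dx_i=-f(x_i)^T\mathrm d\beta/g'(x_i). \tag{10}$$

The $q$ vectors $f(x_i(\beta))$ are orthogonal to $\beta$, so they are linearly dependent.

*Step 3: the dependence involves all $q$ vectors.* Independence is an open condition. Passing to a small ball around a point where the number of independent subfamilies is largest, we may assume that the same subfamilies are independent for all $\beta$. Label a minimal dependent subfamily by $1,\dots,k$. Then $k\ge3$, because $f$ is injective and $f_1\equiv1$. We have

$$\sum_{i\le k}\lambda_i(\beta)f(x_i(\beta))=0,$$

with $\lambda_k=1$ and all $\lambda_i$ nonzero and $C^1$.

Let $W$ be the span of these $k$ vectors, so $\dim W=k-1$. Differentiation gives $\sum_{i\le k}\lambda_if'(x_i)\,\mathrm dx_i\in W$. By (10), the differentials $\mathrm dx_1,\dots,\mathrm dx_{k-1}$ can be prescribed freely. Hence $f'(x_i)\in W+\mathbb Rf'(x_k)$ for each $i<k$, and

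$$\dim\big(T(x_1)+\dots+T(x_{k-1})\big)\le k.$$

For the same reason, the map $\beta\mapsto(x_1,\dots,x_{k-1})$ is open, so this bound holds on a product of open intervals. Applying (9) successively in these intervals gives $\min(q,2k-2)\le k$. Since $k\ge3$, it follows that $k=q$.

*Step 4: contradiction.* Among the $q=2s-1$ nonzero coefficients $\lambda_i$, one sign occurs at most $s-1$ times. So $\frac12\sum_i|\lambda_i|f(x_i)$ is a positive combination of at most $s-1$ of the vectors, and it is not interior because $r=s$. By (S), there is $\gamma\ne0$ such that $f^T\gamma$ is nonnegative and vanishes at all the $x_i$. The vectors $f(x_i)$ span a hyperplane, so $\gamma$ is a multiple of $\beta$. But $f^T\beta$ changes sign at its simple zeros. This contradiction shows that $f$ is a Chebyshev system. □
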